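# A SHORT PROOF OF TALAGRAND'S INEQUALITY FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Talagrand–Ledoux inequality for the deviation of the supremum of a bounded empirical process above its mean. Bennett's estimate is applied to one variable at a time, and each variance term it produces is placed inside the supremum. Jensen's inequality then connects the successive steps. The Gaussian and Poissonian regimes are obtained together, and for centered classes the proof gives Bousquet's constants without assuming identical distributions. The deviation inequality for separately convex functions follows from the same iteration.

## 1. Introduction. Iteration of exponential moments

For $b>0$ and $\lambda\ge 0$, put $\psi_b(\lambda)=(e^{\lambda b}-1-\lambda b)/b^2$. The inequality of Bennett (1962) for sums of independent real random variables rests on the following estimate: if $W$ is bounded and $W-\mathbb EW\le b$, then

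$$\log \mathbb E\, e^{\lambda W}\le \lambda\,\mathbb EW+\psi_b(\lambda)\operatorname{Var}W. \tag{1.1}$$

Indeed, $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}ds$ increases with $u$, so that $e^{\lambda y}\le 1+\lambda y+\psi_b(\lambda)y^2$ for $y\le b$. Take $y=W-\mathbb EW$, integrate, and use $\log(1+x)\le x$.

Talagrand (1996) discovered that Bennett's inequality survives the passage to a supremum of sums. Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space $S$, and let $\mathcal F$ be a countable class of measurable functions on $S$ with $|f|\le C$. Set

$$Z=\sup_{f\in\mathcal F}\sum_{i=1}^n f(X_i)\qquad\text{or}\qquad Z=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n f(X_i)\Big|,$$

and

$$\Sigma^2=\sup_{f\in\mathcal F}\sum_{i=1}^n f^2(X_i),\qquad \sigma^2=\sup_{f\in\mathcal F}\sum_{i=1}^n\mathbb Ef^2(X_i)\le\mathbb E\Sigma^2 .$$

We leave aside the case $\sigma=0$, in which $Z=0$ almost surely. The main theorem of Ledoux (1996), Theorem 2.5 there, is the following form of Talagrand's result: for a numerical constant $K$ and all $t\ge0$,

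$$\mathbb P(Z\ge\mathbb EZ+t)\le 3\exp\Big(-\frac{t}{KC}\log\Big(1+\frac{Ct}{\mathbb E\Sigma^2+C\,\mathbb EZ}\Big)\Big). \tag{1.2}$$

This note derives (1.2) from (1.1) and Jensen's inequality. We obtain it with $K=8$, without the factor 3, and without the term $C\,\mathbb EZ$. No other result is used.

Several proofs are known. Talagrand's goes through an abstract concentration theorem, whose main lemma was revisited by Panchenko (2001). Ledoux's tensorises entropy, integrates one differential inequality for the Gaussian range and another for the Poissonian range, and combines them by truncation (see Massart (2000) and Ledoux (2019) for later versions). For centered, identically distributed variables, Bousquet (2002), improving on Rio (2002), reduced the entropy method to a single differential inequality with sharp constants. Klein and Rio (2005) treated unequal distributions by a longer entropy argument. These developments are presented in Boucheron, Lugosi and Massart (2013). Panchenko (2003) deduced a bound with a random variance from Talagrand's inequality on the discrete cube, and Marchina (2021) used martingale comparison inequalities for identically distributed variables.

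The work closest in spirit to ours is Samson (2007); see also Gozlan, Roberto, Samson and Tetali (2017). Following Maurey (1991), Samson tensorises inequalities between exponential moments, and reaches suprema of sums through an infimum-convolution operator acting on general functions. Proposition 1.1 below is a form of this known tensorisation principle, which also underlies the dual transportation inequalities of Bobkov and Götze (1999). Our simplification is to apply it to maxima of sums only, modifying one summand at each step. No cost function or optimisation over measures is then needed, and the one-dimensional problem becomes a bound on a variance.

Section 2 contains this variance bound and the proof of (1.2), together with its variants for centered and for non-negative classes. Section 3, which is not needed for (1.2), treats separately convex functions.

We begin with the iteration. Regard $X_1,\dots,X_n$ as the coordinates of $(S^n,\mu_1\otimes\cdots\otimes\mu_n)$, where $\mu_i$ is the law of $X_i$. Write $\mathbb E_i$ for integration in the $i$-th coordinate alone.

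**PROPOSITION 1.1.** *Let $G_0,\dots,G_n$ be bounded measurable functions on $S^n$ such that*

$$\log\mathbb E_i\,e^{G_{i-1}}\le \mathbb E_iG_i,\qquad i=1,\dots,n.$$

*Then $\log\mathbb E\,e^{G_0}\le\mathbb EG_n$.*

*Proof.* Let $M_i=\mathbb E_1\cdots\mathbb E_iG_i$, so that $M_0=G_0$ and $M_n=\mathbb EG_n$. By Jensen's inequality for $\mathbb E_1\cdots\mathbb E_{i-1}$ and Fubini's theorem,

$$\mathbb E_i\,e^{M_{i-1}-M_i}\le \mathbb E_1\cdots\mathbb E_{i-1}\,\mathbb E_i\,e^{G_{i-1}-\mathbb E_iG_i}\le 1.$$

Since $M_i$ does not depend on $X_i$, it follows that $\mathbb E\,e^{M_{i-1}}\le\mathbb E\,e^{M_i}$ for each $i$. Hence $\mathbb E\,e^{M_0}\le e^{M_n}$. □

## 2. Bennett bounds for suprema of empirical processes

Once all coordinates but one are frozen, a maximum of sums has the form

$$W=\max_{f\in\mathcal F}\big(a_f+f(X)\big).$$

Here $\mathcal F$ is a finite class of bounded measurable functions, the $a_f$ are real numbers, and $X$ has some law $\mu$. Order $\mathcal F$ and let $g$ be the first function at which the maximum is attained. Thus $g$ is a random element of $\mathcal F$, determined by $X$, and $W=a_g+g(X)$. We write $\mu(f)=\int f\,d\mu$; note that $\mu(g)$ and $\mu(g^2)$ are random. Since $\mathbb EW\ge a_f+\mu(f)$ for every $f$,

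$$W-\mathbb EW\le g(X)-\mu(g). \tag{2.1}$$

The variance of $W$ can also be bounded in terms of $g$, whatever the numbers $a_f$. Only the first of the following three cases is required for (1.2).

**PROPOSITION 2.1.** *The inequality $\operatorname{Var}W\le\mathbb E\,q_g(X)$ holds with*

(i) *$q_f=2f^2+2\mu(f^2)$, in general;*

(ii) *$q_f=2Cf+\mu(f^2)$, if $f\le C$ and $\mu(f)=0$ for all $f\in\mathcal F$;*

(iii) *$q_f=f^2$, if $f\ge0$ for all $f\in\mathcal F$.*

*Proof.* (i) Let $X'$ be an independent copy of $X$, and $W'$ the corresponding maximum. Then $W-W'\le g(X)-g(X')$, so by symmetry

$$\operatorname{Var}W=\mathbb E(W-W')_+^2\le 2\,\mathbb Eg(X)^2+2\,\mathbb Eg(X')^2=\mathbb E\big[2g(X)^2+2\mu(g^2)\big].$$

(ii) Fix $f\in\mathcal F$ and put $D=W-a_f-f(X)$ and $Y=W-\mathbb EW+f(X)$. Then $D\ge0$ and $\mathbb EY=0$, while $Y\le2C$ by (2.1). Factoring a difference of squares,

$$\operatorname{Var}W-\mu(f^2)=\mathbb E\big[(D-\mathbb ED)Y\big]=\mathbb E(DY)\le 2C\,\mathbb ED=2C(\mathbb EW-a_f).$$

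Multiply by $\mathbb P(g=f)$, sum over $f$, and use $\mathbb EW-\mathbb Ea_g=\mathbb Eg(X)$.

(iii) With $m=\max_f a_f$ we have $0\le W-m\le g(X)$, and $\operatorname{Var}W\le\mathbb E(W-m)^2$. □

Cases (i) and (iii) are the usual computations accompanying the Efron–Stein inequality. Case (ii) is a one-variable counterpart of the variance bound in Corollary 1.1 of Klein and Rio (2005), who also average over the law of the maximiser.

We return to $n$ variables and the notation of Section 1.

**THEOREM 2.2.** *Let $|f|\le C$ for all $f\in\mathcal F$. For every $\lambda\ge0$,*

$$\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le v\,\psi_b(\lambda), \tag{2.2}$$

*where one may take*

(i) *$b=2C$ and $v=4\,\mathbb E\Sigma^2$, in general;*

(ii) *$b=C$ and $v=\sigma^2+2C\,\mathbb EZ$, if $\mathbb Ef(X_i)=0$ for all $f$ and $i$;*

(iii) *$b=C$ and $v=\mathbb E\Sigma^2\le C\,\mathbb EZ$, if $f\ge0$ for all $f$.*

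**COROLLARY 2.3.** *Let $h(u)=(1+u)\log(1+u)-u$. In each of the three cases, for every $t\ge0$,*

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac v{b^2}\,h\Big(\frac{bt}v\Big)\Big)\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}v\Big)\Big). \tag{2.3}$$

*In particular, under the sole assumption $|f|\le C$,*

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac t{8C}\log\Big(1+\frac{Ct}{\mathbb E\Sigma^2}\Big)\Big). \tag{2.4}$$

Inequality (2.4) has Talagrand's original variance factor and holds whatever the sign of $\mathbb EZ$. It implies (1.2) whenever $\mathbb EZ\ge0$, which is automatic if $Z$ is defined with absolute values or the class is centered. This sign condition is implicit in (1.2), which can fail without it. For example, take $C=1$, $t=1/2$ and a single function $f$, with $f(X_1)$ uniform on $\{-1,0\}$ and $f(X_2)=\varepsilon\downarrow0$.

Cases (ii) and (iii) of (2.3) give Corollary 2.6 and Theorem 2.4 of Ledoux (1996), with $K=4$ and $K=2$ respectively. In particular, the contraction principle, which is ordinarily used to pass from $\mathbb E\Sigma^2$ to $\sigma^2$, is not needed. Case (iii) with $v=C\,\mathbb EZ$ is due to Massart (2000). Case (ii) is the bound of Bousquet (2002) when the $X_i$ have a common law. For unequal laws and $C=1$, Klein and Rio (2005) prove (2.2) with the same $v$ and the larger function $\frac\lambda2\big(\exp((e^{2\lambda}-1)/2)-1\big)$ in place of $\psi_1(\lambda)$. We are not aware of an earlier proof of (ii) in this generality.

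*Proof of Theorem 2.2.* It suffices to treat $Z$ without absolute values. In cases (i) and (ii) they are removed by passing to $\mathcal F\cup(-\mathcal F)$, and in case (iii) they have no effect. By bounded convergence we may also take $\mathcal F$ finite.

Fix $\lambda>0$ and write $\psi=\psi_b(\lambda)$. Let $q_{i,f}$ be the function given by the relevant case of Proposition 2.1 for $\mu=\mu_i$. Define

$$G_i=\max_{f\in\mathcal F}\Big(\lambda\sum_{j=1}^nf(X_j)+\psi\sum_{j\le i}q_{j,f}(X_j)\Big),\qquad i=0,\dots,n.$$

For $i\ge1$, freeze all coordinates except $X=X_i$, and form $W$ and $g$ with

$$a_f=\sum_{j\ne i}f(X_j)+\frac\psi\lambda\sum_{j<i}q_{j,f}(X_j).$$

Then $G_{i-1}=\lambda W$, and choosing $f=g$ in the maximum defining $G_i$ gives $G_i\ge\lambda W+\psi\,q_{i,g}(X_i)$. Moreover $W-\mathbb E_iW\le b$ by (2.1). Therefore (1.1) and Proposition 2.1 yield

$$\log\mathbb E_i\,e^{G_{i-1}}\le\mathbb E_i\big[\lambda W+\psi\,q_{i,g}(X_i)\big]\le\mathbb E_iG_i .$$

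Since $G_0=\lambda Z$, Proposition 1.1 gives

$$\log\mathbb E\,e^{\lambda Z}\le\mathbb EG_n\le\lambda\,\mathbb EZ+\psi\;\mathbb E\max_{f\in\mathcal F}\sum_{i=1}^nq_{i,f}(X_i).$$

The last expectation is at most $2\,\mathbb E\Sigma^2+2\sigma^2\le4\,\mathbb E\Sigma^2$ in case (i), at most $2C\,\mathbb EZ+\sigma^2$ in case (ii), and equal to $\mathbb E\Sigma^2$ in case (iii). □

*Proof of Corollary 2.3.* By Markov's inequality, the probability is at most $\exp(-\lambda t+v\psi_b(\lambda))$. The choice $\lambda=b^{-1}\log(1+bt/v)$ gives the first bound in (2.3). The second amounts to $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, which follows by comparing derivatives. Finally, (2.4) follows from case (i) and $\log(1+u/2)\ge\frac12\log(1+u)$. □

The maximiser $g$ changes from one step of the proof to the next. Taking the worst $f$ separately at each step would produce a sum of suprema, which may be much larger than $v$. In the proof above, the corrections already made are absorbed in the numbers $a_f$, on which Proposition 2.1 puts no condition. All $n$ corrections therefore end up under a single supremum, and only its expectation has to be estimated.

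## 3. Deviation inequalities for separately convex functions

Proposition 1.1 also recovers Corollary 1.3 of Ledoux (1996), with the same constant. For a convex Lipschitz function $w$ on $\mathbb R$, set

$$Rw(x)=\sup_{u\in\mathbb R}\Big(w(x+u)-\frac{u^2}2\Big).$$

The use of such convolutions for convex functions goes back to Maurey (1991). Inequalities of the following type are known as dual forms of the transportation inequality of Marton (1996); see Samson (2003). We include a direct proof.

**PROPOSITION 3.1.** *If $X$ takes values in $[0,1]$, then $\log\mathbb E\,e^{w(X)}\le\mathbb E\,Rw(X)$.*

*Proof.* Let $c=\inf_{[0,1]}Rw$. Fix $x\in[0,1]$, let $\theta$ be the slope of a supporting line of $w$ at $x$, and put $s=|\theta|$ and $d=w(x)-c$. The choice $u=\theta$ shows that

$$Rw(y)\ge w(x)+\theta(y-x)+\frac{s^2}2,\qquad y\in[0,1].$$

Taking the infimum over $y$ gives $d\le s-s^2/2$, and taking $y=x$ gives $Rw(x)-c\ge d+s^2/2$. We claim that

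$$e^{w(x)-c}\le1+Rw(x)-c. \tag{3.1}$$

If $d\le0$, this holds because $Rw(x)\ge c$. If $d>0$, use the monotonicity of $e^u-u$ on $[0,\infty)$ and the bound $s-s^2/2\le\log(1+s)$ to get

$$e^d-d\le e^{s-s^2/2}-s+\frac{s^2}2\le1+\frac{s^2}2,$$

which again gives (3.1). Integrating (3.1) and taking logarithms finishes the proof. □

**COROLLARY 3.2.** *Let $X=(X_1,\dots,X_n)$ have independent coordinates in $[0,1]$. Let $\Phi:\mathbb R^n\to\mathbb R$ be convex in each coordinate and $1$-Lipschitz for the Euclidean norm. Then, for $t\ge0$,*

$$\mathbb P\big(\Phi(X)\ge\mathbb E\Phi(X)+t\big)\le e^{-t^2/2}.$$

*Proof.* For $\lambda\ge0$ and $i=0,\dots,n$, let

$$G_i(x)=\sup_{u\in\mathbb R^i\times\{0\}^{n-i}}\Big(\lambda\Phi(x+u)-\frac{|u|^2}2\Big)\le\lambda\Phi(x)+\frac{\lambda^2}2 .$$

Each $G_i$ is separately convex and $\lambda$-Lipschitz, being a finite-valued supremum of such functions. Furthermore $G_0=\lambda\Phi$, and $G_i$ is obtained from $G_{i-1}$ by applying $R$ in the $i$-th coordinate. Propositions 3.1 and 1.1 thus give $\log\mathbb E\,e^{\lambda\Phi(X)}\le\lambda\,\mathbb E\Phi(X)+\lambda^2/2$. Apply Markov's inequality with $\lambda=t$. □
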